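# Online Facility Location with Multiple Advice of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Facility location is a basic model for clustering data that arrive over time. Given a set S of suggested facilities of equal cost, Almanza et al. showed how to stay within a factor O(log |S|) of the best solution inside S. We replace the size of the advice in this guarantee by its redundancy. If that solution opens k\* facilities, we obtain the ratio (θ+ε) log₂(|S|/k\*) + O(1/ε). Here θ = 1 for a deterministic algorithm, and θ = 1/2 for a randomized one against an oblivious adversary.

Advice may also arrive online, as a list of k sites per client. Against the best solution that follows the lists we obtain θ log₂ k + O(√(log k)), for arbitrary opening costs. In particular, this ratio holds against the best of k advice sets, whatever their sizes. In both bounds θ cannot be lowered. Both follow from one theorem, which also tolerates wrong lists. We assume that the candidate sites are finitely many and are known in advance, together with their costs.

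## 1 Introduction

Many clustering tasks require a decision on each point before the next one is seen. In online facility location, each client must be assigned on arrival to an open facility, and we pay for openings and for assignment distances. On n clients the optimal competitive ratio is Θ(log n / log log n) [Fotakis, 2008].

Almanza et al. [2021] showed that advice can beat this bound. Their randomized algorithm TAKEHEED receives sets S₁, …, S_k of suggested facilities, all of the same cost. Its expected cost on the clients P is O(log |S|)·OPT(P,S), where S is the union of the sets and OPT(P,S) is the optimum using only S. This guarantee weakens as the instance grows, even if half of the suggestions are always useful.

**Our results.** We give an algorithm, HEARKEN, with a deterministic version (θ = 1) and a randomized version (θ = 1/2, oblivious adversary). It works on any known finite set of sites in a metric space, with arbitrary opening costs. Theorem 3.1 charges each facility of a benchmark solution according to how well the advice predicted it. There are three consequences.

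- *Redundancy replaces size.* For equal costs, the ratio against OPT(P,S) is (θ+ε) log₂(|S|/k\*) + O(1/ε), where k\* is the unknown size of the optimal solution. The ratio is constant whenever a constant fraction of S is used. An analogous bound holds for arbitrary costs.
- *Advice may be online and of any total size.* With k suggested sites per client, the ratio against the best solution that serves each client from its list is θ log₂ k + O(√(log k)).
- *Errors have a local, logarithmic price.* If m clients of a benchmark facility do not have it on their lists, then k becomes k(1+m) in the charge to that facility alone.

In the first two bounds the constant θ is optimal, already on the line. We make no optimality claim for the lower-order terms, whose constants are large, or for the dependence on errors.

**Related work.** Meyerson [2001] introduced the online problem. Jiang et al. [2022] and Fotakis et al. [2025] study one prediction per client. For k advice sets, Almanza et al. prove a lower bound of Ω(log k / log log k), and an upper bound of O(log log n·(log k + log |S_j|)) against the best set S_j.

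Anand et al. [2022] introduced the model with k suggestions per client and gave a *fractional* O(log k)-competitive algorithm. Lattanzi et al. [2026] round such solutions online. They lose a constant factor for equal costs, and an expected factor O(log log Δ) for arbitrary costs, where Δ is the aspect ratio. These two works also allow fractional benchmarks, which we do not treat. For integral suggestions we remove the dependence on Δ, do so deterministically, and determine the leading constants.

Several ingredients come from earlier work.

- Moving toward the heavier part of the advice is the idea behind TAKEHEED.
- The probability 1 + log₄ x comes from prediction with a perfect expert [Karlin and Peres, 2017; Brânzei and Peres, 2018].
- Bounded weights that grow multiplicatively appear in Winnow [Littlestone, 1988]. Additive seeds appear in online covering [Buchbinder and Naor, 2009; Anand et al., 2022].
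- Our opening condition is in the style of Fotakis [2008], and our greedy selection of balls follows Mettu and Plaxton [2003].

The main new ingredient is a local invariant on weights (Lemma B.3). It lets new advice enter at every opening, at a loss of only 1+O(ε) in the rate of progress.

## 2 Preliminaries

Logarithms are in base 2 unless marked. We are given a finite set U of distinct points of a metric space, called *sites*, with opening costs f_i > 0. Clients p₁, …, p_n are arbitrary points of the space. Balls contain only sites: B(x,ρ) = {i ∈ U : d(x,i) ≤ ρ}. For a vector v and X ⊆ U, write v(X) = Σ_{i∈X} v_i. Let g(X) = min_{i∈X} f_i and d(x,∅) = ∞.

The *advice* consists of a vector π, given at the outset, and a vector a_t, given with p_t. These vectors are indexed by U, are nonnegative, and have sum at most 1. Any of them may be zero. For randomized algorithms, the clients and the advice are fixed in advance.

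A *solution* is a set F ⊆ U of *centers* together with an assignment c_t ∈ F for each client. Its service cost is D = Σ_t d(p_t,c_t), and its total cost is V = f(F) + D. For c ∈ F and real κ ≥ 1, let

m_c(κ) = |{t : c_t = c and a_t(c) < 1/κ}|.

The *uncertainty* of c is

$$K_c=\min\Big\{\ \max\Big(1,\frac{f_c}{\pi(c)\,V}\Big),\quad \min_{\kappa\ge1}\ \kappa\,\big(1+m_c(\kappa)\big)\Big\}. \tag{1}$$

The first term is ∞ if π(c) = 0. The inner minimum is attained at κ = 1 or at some 1/a_t(c).

## 3 The Algorithm

HEARKEN has parameters b ∈ {2,4} and δ ∈ (0,10⁻⁵]. It is deterministic when b = 2. Set θ = 1/log b.

**Theorem 3.1.** *Let ε ∈ (0,1], and let δ = ε/C₀ for a large enough absolute constant C₀. For every input and every solution,*

$$\mathbb E[\mathrm{COST}(\text{HEARKEN})]\le(\theta+\varepsilon)\sum_{c\in F}f_c\log K_c+O(1/\varepsilon)\,f(F)+O(1/\varepsilon)\,D .$$

*If all opening costs are equal, the middle term improves to O(log(2/ε)) f(F). All hidden constants are absolute.*

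The first corollary strengthens Theorem 3.1 of Almanza et al., with the same benchmark.

**Corollary 3.1.1.** *Let U = S and π(i) = 1/(2|S|) + f_i/(2f(S)). Let F attain OPT(P,S), and put R = min{|S|, f(S)/f(F)}. The expected cost is at most*

(θ+ε) f(F) log R + O(1/ε)·OPT(P,S).

*For equal costs, R = |S|/k\*, where k\* = |F|.*

Next, suppose that each client comes with a nonempty list of at most k sites. Set a_t = 1/k on the list and 0 elsewhere. Let DYN be the least cost of a solution that assigns every client to a site on its list.

**Corollary 3.1.2.** *For k ≥ 4 and a suitable ε = ε(k), the expected cost is at most (θ log k + O(√(log k)))·DYN. For equal costs it is at most (θ log k + O(log log k))·DYN. The same ratios are attainable against the best of k advice sets of arbitrary sizes.*

**Corollary 3.1.3.** *Take any solution, and let m_c count the clients assigned to c whose lists omit c. The expected cost is at most*

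(θ+ε) Σ_{c∈F} f_c log(k(1+m_c)) + O(1/ε)·V.

Finally, the worst-case guarantee can be kept. Here OPT denotes the optimum with no restriction to suggested sites.

**Corollary 3.1.4.** *For each ε ∈ (0,1] there is an online algorithm, deterministic if b = 2, whose cost is at most*

min{(1+ε)·COST(HEARKEN), O(log n / (ε log log n))·OPT}.

### 3.1 Description

Let O be the current set of open sites. Once O is nonempty, define for each site j:

- its *radius* r_j = d(j,O)/90;
- its *core* I_j = B(j,r_j) and its *neighborhood* N_j = B(j,2r_j);
- its *supporters* Q_j = {u : p_u has arrived and d(p_u,j) ≤ r_j/2}.

For sites c and z, let X(c,z) = B(c, d(c,z)/22). Once z is open, every neighborhood containing c lies inside this ball.

When a site has enough supporters, the algorithm performs a *step*, consisting of lines 5–9 below. It adds a little weight to the advised sites in the core and opens a cheap site z in the neighborhood. It then scales up the weights in the core.

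```
Algorithm HEARKEN
 1: O ← ∅;  w ← 0;  G ← 0;  Z ← 0
 2: for each client p_t do
 3:    let y minimize f_y + d(p_t,y), and let ψ_t be the minimum;
       if d(p_t,O) > 3ψ_t then open y
 4:    while some site j has |Q_j|·r_j > δ·f_j do
 5:       (r,I,N,Q) ← (r_j,I_j,N_j,Q_j);  g ← g(N);
          call a site cheap if its cost is at most (1+2δ)g
 6:       for i ∈ I:
             w_i ← w_i + δ·(g/|Q|)·Σ_{u∈Q} a_u(i) + δ·Z·π(i)
 7:       z ← SIFT(I,N,r);  open z
 8:       simultaneously for all i ∈ I with w_i > 0:
             w_i ← w_i · max{1, g / w(X(i,z))}
 9:       G ← G + g;  if δG ≥ 2Z then { Z ← δG;  SCATTER(Z) }
10:    assign p_t to a nearest open site
```

Procedure SIFT looks for a cheap z that makes X(c,z) light, or free of cheap sites, for all c in the core.

```
Procedure SIFT(I,N,ρ)
 1: call c ∈ I critical if B(c,ρ/2) contains a cheap site
    and has weight greater than w(N)/b
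 2: if |N| = 1 or no site is critical, return any cheap site of N
 3: join critical sites at distance ≤ ρ;
    let I¹,…,I^q be the connected components
 4: N^i ← union of B(c,ρ/2) over c ∈ I^i;  x_i ← w(N^i)/w(N)
 5: pick i with probability proportional to 1 + log_b x_i
 6: return SIFT(I^i,N^i,ρ/2)
```

Procedure SCATTER invests a small fraction of the cost paid so far in regions where π is large. This is what turns |S| into |S|/k\*.

```
Procedure SCATTER(Z)
 1: list the balls Y = B(j,d(j,i)), i,j ∈ U, with Z·π(Y) > g(Y)
 2: scan them by nondecreasing radius, selecting each ball
    that is disjoint from all those already selected
 3: open a cheapest site of each selected ball, unless already open
```

The number of arithmetic operations is polynomial in n, |U| and the logarithm of the aspect ratio of U.

### 3.2 Analysis

Fix a solution. In the four lemmas below, O and G denote final values. The first two reduce the whole cost to G.

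**Lemma 3.2.** *f(O) ≤ (1+4δ)G + f(F) + 4D.*

**Lemma 3.3.** *The service cost of HEARKEN is at most 361D + 65000δ(f(O) + f(F)).*

Call c ∈ F *foreseen* if the first term attains the minimum in (1). In that case set κ_c = K_c and m_c = 0. Otherwise let κ_c attain the inner minimum and set m_c = m_c(κ_c). In both cases K_c = κ_c(1+m_c).

A center c is *ripe* in a step if c ∈ I and, just after line 6,

w_c ≥ δ² f_c / (2κ_c).

Let G_c be the sum of g over the steps in which c is ripe. Let G₀ be the sum of g over the steps in which no center is ripe. Put Γ = 1 if all costs are equal, and Γ = 1 + 1/(2δ) otherwise.

**Lemma 3.4.** *For every c ∈ F, E[G_c] ≤ f_c(θ log(2κ_c/δ²) + Γ)/(1−3δ).*

**Lemma 3.5.** *G₀ ≤ Σ_{c∈F} f_c(θ log(1+m_c) + log(1/δ) + 4) + 2V + 3D/δ.*

Appendices A and B establish the properties of the procedures. Appendix C proves these lemmas and the theorem.

## 4 Lower Bounds

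The constant θ is optimal for every value of k\*.

**Theorem 4.1.** *Let H, s ≥ 1 be integers and let γ > 0. There is a set S ⊂ ℝ with |S| = s·2^H for which the following holds under unit opening costs. For every online algorithm, even one that may open anywhere on the line, there is an input with lists of size k = 2^H such that k\* = s, DYN = OPT(P,S), and the expected cost is at least*

(1 + θH − γ)·OPT(P,S).

*Here θ = 1 for deterministic algorithms and θ = 1/2 for randomized ones.*

In these instances H = log(|S|/k\*) = log k. When s = 1, the singletons of S form k advice sets, the best of which costs OPT(P,S). The proof is in Appendix E.

## 5 Conclusion

The price of multiple advice is governed by the number of suggestions per useful facility, or per client. The optimal second-order term for online lists remains open. So does the case in which the sites and their costs are themselves revealed online.

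# Supplementary Material

## A Properties of Procedure SIFT

In this section the weights and the set of cheap sites are fixed. Say that z *clears* c if z = c or X(c,z) contains no cheap site. Call (I,N,ρ) *admissible* if I ≠ ∅, ρ > 0, N contains a cheap site, and

B(c,ρ) ⊆ N ⊆ B(c,11ρ) for every c ∈ I.

The triple passed in line 7 of HEARKEN is admissible by the triangle inequality.

**Lemma A.1.** *On an admissible triple, SIFT makes only admissible recursive calls and returns a cheap site of N. In line 5, index i has probability at least 1 + log_b x_i. For b = 2 the procedure is deterministic.*

*Proof.* Critical sites at distance more than ρ have disjoint balls of radius ρ/2. Each such ball lies in N and has weight more than w(N)/b. Hence at most b−1 ≤ 3 critical sites are pairwise nonadjacent, the sets N^i are disjoint, x_i > 1/b, and q ≤ b−1. In particular, line 5 involves no choice when b = 2.

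A shortest path on seven vertices would contain four pairwise nonadjacent ones. So each I^i has diameter at most 5ρ, and N^i ⊆ B(c,11ρ/2) for every c ∈ I^i. The other conditions for admissibility hold by construction. Since ρ halves at each call, the recursion stops, at the latest when 11ρ is below the least distance between sites.

Finally, Σ_i x_i ≤ 1 and concavity give

Σ_i (1 + log_b x_i) ≤ q(1 − log_b q) ≤ 1.

For the last inequality, the value is 1 when q = 1, is 1 when (b,q) = (4,2), and is below 0.63 when (b,q) = (4,3). All the terms 1 + log_b x_i are positive, so normalizing can only increase them. ∎

**Lemma A.2.** *Let z be the output of SIFT on an admissible triple (I,N,ρ), and let c ∈ I. Then X(c,z) ⊆ N, and:*

*(i) in every outcome, z clears c or w(X(c,z)) ≤ (3/4)·w(N);*

*(ii) if w_c > 0, then*

$$\mathbb E\Big[\log_b\frac{w(N)}{w(X(c,z))}+\mathbf 1\{z\text{ clears }c\}\Big]\ge1 .$$

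*Proof.* Since d(c,z) ≤ 11ρ, we have X(c,z) ⊆ B(c,ρ/2) ⊆ N. Thus the logarithm in (ii) is nonnegative. We use induction on the maximum remaining depth of the recursion.

If |N| = 1, then z = c and both claims hold. If c is not critical, then z clears c or w(X(c,z)) ≤ w(N)/b, and again both claims hold. Otherwise c lies in some I^i, and there are two cases.

- Index i is picked. Then (i) follows by induction, because N^i ⊆ N. Also by induction, the conditional expectation in (ii) is at least log_b(1/x_i) + 1.
- Another index i′ is picked. Then X(c,z) ⊆ B(c,ρ/2) ⊆ N^i, and x_i ≤ 1 − x_{i′} < 3/4. This gives (i), and the quantity in (ii) is at least log_b(1/x_i).

The expectation is therefore at least log_b(1/x_i) + Pr[i is picked], which is at least 1 by Lemma A.1. ∎

## B Properties of Algorithm HEARKEN

Line 3 opens a site for the first client, so all radii in line 4 are finite. In every step r > 0, and N contains no open site. Each step thus opens a new site, and there are at most |U| steps. Weights never decrease, and neighborhoods only shrink.

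**Lemma B.1.** *(i) If j is not open, i ∈ N_j, and z is open, then i ≠ z and N_j ⊆ X(i,z).*

*(ii) Suppose that a step at j with radius r precedes a step at j′ with radius r′. If some point is within r of j and within r′ of j′, then r′ ≤ r/4.*

*Proof.* For (i), we have d(i,z) ≥ 88r_j > 0 and N_j ⊆ B(i,4r_j). For (ii), the first step opens a site within 2r of j. Hence 90r′ ≤ r′ + r + 2r. ∎

**Lemma B.2.** *All calls to SCATTER together cost at most 2δ times the final value of G. At the start of every step, Z ≥ δG/2, and Zπ(N_j) ≤ g(N_j) for every site j that is not open.*

*Proof.* The balls selected in one call are disjoint, so the call costs at most Zπ(U) ≤ Z. Successive budgets at least double, and the last is at most δG. This proves the first claim. The inequality Z ≥ δG/2 holds initially and is maintained by line 9.

Suppose that Zπ(N_j) > g(N_j). Then Z > 0, and the most recent call listed the set N_j as a ball around j of some radius ρ ≤ 2r_j. That ball meets a selected ball of radius at most ρ, possibly itself. So an open site lies within 3ρ ≤ 6r_j of j. This contradicts d(j,O) = 90r_j > 0. ∎

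We can now prove the invariant.

**Lemma B.3.** *At the start of every step, w(N_j) ≤ g(N_j) for every site j that is not open. Just after line 6, w(N) ≤ (1+2δ)g.*

*Proof.* The first claim holds while w = 0. Opening a site preserves it, since shrinking N_j cannot increase w(N_j) or decrease g(N_j).

Assume it holds at the start of a step. Line 6 adds at most δg through the vectors a_u. By Lemma B.2, it adds at most δZπ(N) ≤ δg through π. This gives the second claim.

Let w′ and w″ be the weights after lines 6 and 8. Let Y be the neighborhood, computed just after z is opened, of a site that is still not open. We must show that w″(Y) ≤ g(Y). If Y ∩ I = ∅, no weight in Y has changed and we are done.

Otherwise, Lemmas B.1(i) and A.2 give i ≠ z and Y ⊆ X(i,z) ⊆ N for every i ∈ Y ∩ I. We may assume that w′(Y) > 0. Every factor applied inside Y in line 8 is then at most max{1, g/w′(Y)}, so

w″(Y) ≤ max{w′(Y), g}.

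Since Y ⊆ N, we have g ≤ g(Y). To bound w′(Y), fix i ∈ Y ∩ I.

- If z clears i, then Y has no cheap site. Hence w′(Y) ≤ w′(N) ≤ (1+2δ)g < g(Y).
- Otherwise, Lemma A.2(i) gives w′(Y) ≤ (3/4)(1+2δ)g ≤ g ≤ g(Y). ∎

## C Proofs of the Cost Bounds

**Proof of Lemma 3.2.** The openings in line 7 cost at most (1+2δ)G, and those of SCATTER cost at most 2δG. It remains to bound the sum of ψ_t over the clients that open a site in line 3.

Let t < u be two such clients, at distance ℓ from each other. By definition, |ψ_t − ψ_u| ≤ ℓ. The site opened for t is within ψ_t of p_t, so

3ψ_u < ℓ + ψ_t ≤ 2ℓ + ψ_u.

Hence ψ_u < ℓ and ψ_t < 2ℓ.

Now consider those of these clients that the solution assigns to a center c, and let t₀ be the one nearest to c. Then ψ_{t₀} ≤ f_c + d(p_{t₀},c). Every other one satisfies ψ_t < 2d(p_t,p_{t₀}) ≤ 4d(p_t,c). Summing over c gives at most f(F) + 4D. ∎

**Proof of Lemma 3.3.** List the final open sites in order of opening, followed by the remaining sites of F, as z₁, …, z_M. Let O_t be the open set when p_t is assigned; it is a nonempty prefix of this list. Put s_t = d(p_t,O_t) and

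h_t(i) = min{s_t/361, d(p_t,{z₁,…,z_i})}.

Then h_t(1) = s_t/361 and h_t(M) ≤ d(p_t,c_t). Therefore

$$\frac1{361}\sum_t s_t\le D+\sum_{i=2}^M\sum_t\big(h_t(i-1)-h_t(i)\big). \tag{2}$$

Fix i ≥ 2. Write z = z_i and λ = d(z,{z₁,…,z_{i−1}}) > 0. By the triangle inequality, each difference h_t(i−1) − h_t(i) is at most λ.

Suppose that this difference is positive. Then d(p_t,z) < s_t/361, so z ∉ O_t, and e_t := d(z,O_t) ≥ λ. Since s_t ≤ d(p_t,z) + e_t, we also have d(p_t,z) < e_t/360.

Group these clients by the integer ℓ ≥ 0 for which 2^ℓλ ≤ e_t < 2^{ℓ+1}λ. When the last client of group ℓ is assigned, r_z ≥ 2^ℓλ/90. The whole group lies within 2^ℓλ/180 ≤ r_z/2 of z, so it is contained in Q_z. The while loop has ended at that moment, so the group has at most 90δf_z/(2^ℓλ) members.

Summing over ℓ, the inner sum in (2) is at most 180δf_z. The lemma follows because 361·180 < 65000. ∎

**Proof of Lemma 3.4.** Consider a step in which c is ripe, and condition on the history through line 6. This history determines g and the fact that c is ripe. Since c ∈ N, we have g ≤ f_c.

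Let β ≥ 1 be the factor applied to w_c in line 8, and let χ indicate that z clears c. By Lemma B.3, with the weights taken just after line 6,

β ≥ g / w(X(c,z)) ≥ w(N) / ((1+2δ)·w(X(c,z))).

By Lemma A.2(ii), the conditional expectation of log_b β + χ is at least 1 − log_b(1+2δ) ≥ 1 − 3δ. Multiply by g and sum over the steps, of which there are at most |U|. This gives

$$(1-3\delta)\,\mathbb E[G_c]\le\mathbb E\Big[f_c\sum\log_b\beta+\sum g\chi\Big], \tag{3}$$

where both sums range over the steps in which c is ripe. We bound each sum in every outcome.

Before the first of these factors is applied, w_c ≥ δ²f_c/(2κ_c). After any factor β > 1 is applied, w_c ≤ g ≤ f_c, because c ∈ X(c,z). Since weights never decrease, the product of the factors is at most 2κ_c/δ². Thus Σ log_b β ≤ θ log(2κ_c/δ²).

Next, suppose that χ = 1 in some step, and that a later step has c in its core. Let N′ and g′ belong to the later step. By Lemma B.1(i), c ≠ z and N′ ⊆ X(c,z). So N′ contains no site that was cheap in the earlier step, and g′ > (1+2δ)g.

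All these values are at most f_c, so

Σ gχ ≤ f_c Σ_{i≥0} (1+2δ)^{−i} = f_c(1 + 1/(2δ)).

With equal costs, g′ > g is impossible, so χ = 1 at most once and Σ gχ ≤ f_c. Substituting in (3) proves the lemma. ∎

**Proof of Lemma 3.5.** In each step with no ripe center, split g equally among the supporters. By line 4, each *share* satisfies

g/|Q| ≤ f_j/|Q| < r/δ. (4)

We divide the shares into four classes, according to the supporter t and its center c = c_t.

*Class 1: c ∉ I.* Here d(p_t,c) > r/2. By Lemma B.1(ii), the radii of the steps that t supports decrease by a factor of at least 4 each time. The radii of its steps in this class therefore sum to at most (4/3)·2d(p_t,c). By (4), the class contributes at most 3D/δ.

*Class 2: c ∈ I and c is foreseen.* Suppose that G ≥ V at the start of the step. By Lemma B.2, line 6 then adds at least δ²Vπ(c)/2 ≥ δ²f_c/(2κ_c) to w_c, which makes c ripe. So every step with a share in this class starts with G < V. It also has g ≤ f_c ≤ V. After the last such step G < 2V, so the class contributes at most 2V over all centers.

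*Class 3: c ∈ I, c is not foreseen, and a_t(c) ≥ 1/κ_c.* A share σ of this class adds at least δσ/κ_c to w_c in line 6. Just after line 6 of the last step containing such a share for c, we still have w_c < δ²f_c/(2κ_c). These shares therefore sum to at most δf_c/2 ≤ f_c for each c.

*Class 4: c ∈ I, c is not foreseen, and a_t(c) < 1/κ_c.* There are at most m_c such clients for each c. Line 3 guarantees that d(p_t,O) ≤ 3(f_c + d(p_t,c)), and here d(p_t,c) ≤ 3r/2. Hence

90r ≤ r/2 + d(p_t,O) ≤ 3f_c + 5r,

and so r ≤ f_c.

Number the steps containing such a share for c as i = 0, 1, …. By Lemma B.1(ii), step i has radius at most 4^{−i}f_c. By (4) and g ≤ f_c, its shares of this class for c sum to at most f_c·min{1, 4^{−i}m_c/δ}. The sum over i is at most

f_c(⌈log₄((1+m_c)/δ)⌉ + 4/3) ≤ f_c(θ log(1+m_c) + log(1/δ) + 3).

Adding the four classes proves the lemma. ∎

### C.1 Proof of Theorem 3.1

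By Lemmas 3.2 and 3.3, the total cost is at most (1+O(δ))G + O(V) in every outcome. Also, G ≤ G₀ + Σ_c G_c. Lemmas 3.4 and 3.5, together with K_c = κ_c(1+m_c), give

$$\mathbb E[G]\le\frac{\theta}{1-3\delta}\sum_{c\in F}f_c\log K_c+O\big(\Gamma+\log(1/\delta)\big)f(F)+O(1/\delta)\,D .$$

The coefficient of Σ f_c log K_c in the total cost is thus θ + O(δ). This is at most θ + ε when C₀ is large enough. Finally, Γ + log(1/δ) is O(1/ε) in general, and O(log(2/ε)) for equal costs. ∎

**Proof of Corollary 3.1.1.** Since V ≥ f(F) ≥ f_c, we have

f_c/(π(c)V) ≤ 2·min{|S|f_c, f(S)}/V ≤ 2R.

As R ≥ 1, this gives K_c ≤ 2R for every c. Apply Theorem 3.1. ∎

**Proof of Corollaries 3.1.2 and 3.1.3.** Taking κ = k in (1) proves Corollary 3.1.3. For a solution attaining DYN it gives K_c ≤ k, and ε = 1/√(log k) yields the first bound of Corollary 3.1.2.

For equal costs, write the coefficient of D in Theorem 3.1 as C/ε, and take ε = min{1, 2C/log k}. That coefficient becomes max{C, (log k)/2}. The total coefficient of f(F) becomes θ log k + O(log log k).

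Given advice sets S₁, …, S_k, let U be their union, and list for each client a nearest site of each S_i. Then DYN ≤ f(S_i) + Σ_t d(p_t,S_i) for every i. ∎

## D Robustness

We use the combination scheme of Mahdian et al. [2012], as Almanza et al. do. Let A be HEARKEN. Let A′ be the deterministic algorithm of Fotakis [2008], whose cost is O(log n / log log n)·OPT in every metric space and for arbitrary opening costs.

**Proof of Corollary 3.1.4.** Simulate both algorithms, and let A_t and A′_t be their cumulative costs after p_t. If A′_t ≤ εA_t, assign p_t as A′ does; otherwise assign it as A does. Open the chosen facility if necessary.

The cost of the rounds in which we follow one of the algorithms is at most its cumulative cost at the last such round. The rounds following A′ therefore cost at most min{A′_n, εA_n}. The rounds following A cost at most min{A_n, A′_n/ε}. The total is at most min{(1+ε)A_n, (1+1/ε)A′_n}. ∎

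## E Lower Bounds: the Analysis

We use the binary hierarchy of Fotakis [2008], with widely separated scales and s independent copies.

**Proof of Theorem 4.1.** Let L ≥ 3 be a large integer. For a binary string x of length i ≤ H, put y(x) = Σ_{ℓ≤i} x_ℓ L^{−ℓ}. Let J(x) be the open interval of radius L^{−i}/2 around y(x). For i < H, the intervals J(x0) and J(x1) are disjoint and contained in J(x).

One copy consists of the 2^H sites y(x) with |x| = H. The set S consists of s copies, translated by consecutive multiples of s+3. The list of a client is the set of sites in its copy.

The copies are processed one after another. In each, a string x of length H is revealed one bit at a time. In phase i = 0, …, H, exactly 2L^i clients arrive at y(x₁…x_i).

*The optimum.* A client of phase i < H is within L^{−i}/(L−1) of y(x), and the clients of phase H are at y(x). Opening y(x) in each copy therefore costs at most s(1 + 2H/(L−1)) in total. For large L this is less than s+1.

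A solution inside S that omits a copy, or that opens more than s sites, costs at least s+1. So an optimal one opens exactly one site per copy and serves each client within its copy. Hence k\* = s and DYN = OPT(P,S).

*The algorithm.* Fix a copy and write J_i = J(x₁…x_i). If no facility is open in J_i at the end of phase i, then the clients of that phase paid at least 2L^i·L^{−i}/2 = 1. We charge this amount to the phase.

Otherwise, fix a facility that is open in J_i at that time. If i = H, charge its opening cost to the phase. If i < H, charge it only when it lies outside J_{i+1}. The sets J_i \ J_{i+1} and J_H, over all copies, are disjoint, so no facility is charged twice.

For i < H, the fixed facility lies in at most one of the two possible intervals J_{i+1}. Against a deterministic algorithm, choose x_{i+1} so that J_{i+1} avoids it. Every phase is then charged at least 1.

Against a randomized algorithm, choose all bits independently and uniformly. The bit x_{i+1} is independent of the execution through phase i. So each phase i < H is charged at least 1/2 in expectation, and phase H is charged at least 1. By averaging, some fixed choice of all the bits forces at least the same expected total.

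In both cases the expected cost is at least s(1+θH). The ratio is at least (1+θH)/(1 + 2H/(L−1)), which exceeds 1 + θH − γ for large L. ∎
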